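# Sparse linear approximation and metric entropy of $\ell_q$-hulls under an arbitrary norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F$ be any dictionary in any normed space. It is shown that if every $m$ elements of $F$ are affinely dependent up to an error $\varepsilon$, then every point of the convex hull of $F$ is within $C\varepsilon$ of a convex combination of $2m$ elements, where $C$ is an absolute constant. This stable form of Carathéodory's theorem determines, for each individual dictionary and all $0<q\le1$, how far the expansions in the $\ell_q$-hull can be shortened, up to constant factors in the error and in the number of terms. As a consequence, the $m$-term approximation error of an $\ell_q$-hull never exceeds an absolute multiple of its $m$th entropy number.

---

Many procedures in approximation and statistical learning replace a long linear combination of given functions by a short one, and their performance depends on how many terms have to be kept. Let $F=\{f_1,\dots,f_M\}$ be a dictionary in a real normed space $X$. For $\theta\in\mathbb R^M$, write $f_\theta=\sum_j\theta_jf_j$, let $\|\theta\|_0$ be the size of the support of $\theta$, and let $\|\theta\|_q=(\sum_j|\theta_j|^q)^{1/q}$. For $0<q\le 1$, the $\ell_q$-hull of $F$ is

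$$\mathcal F_q=\mathcal F_q(F)=\{f_\theta:\|\theta\|_q\le1\}.$$

We measure its sparse approximability by

$$\sigma_m=\sup_{\|\theta\|_q\le1}\ \inf_{\|\theta'\|_0\le m}\|f_\theta-f_{\theta'}\|,\qquad 
\sigma_m^*=\sup_{\|\theta\|_q\le1}\ \inf_{\substack{\|\theta'\|_0\le m\\ \operatorname{supp}\theta'\subset\operatorname{supp}\theta}}\|f_\theta-f_{\theta'}\|.$$

The first quantity is the usual $m$-term error. In the second, only the terms already present in the expansion may be used, so $\sigma_m^*$ is the largest value of $\sigma_m$ over the sub-dictionaries of $F$. The entropy number $e_n(K)$ of a set $K\subset X$ is the infimum of the radii for which $2^n$ balls cover $K$.

Gao, Ing and Yang [7], extending the $L^2$ results of [24], considered dictionaries in the unit ball of $L^p$, $1\le p<\infty$. With $\alpha=1/q-1/\min(p,2)$, they obtained the order $m^{-\alpha}$ for $\sigma_m$ and the order $(n^{-1}\log(2M/n))^{\alpha}$ for $e_n(\mathcal F_q)$, $n\le M$. Both bounds rest on Maurey's sampling argument [15], and both describe the worst dictionary. They do not detect the gain from correlations among the $f_j$, which can be a power of $m$ [10]. For $q=1$, the method gives no dimension-free rate in $L^1$ or in the uniform norm.

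Two questions remain. What determines the approximation error for a given dictionary? And is the agreement of the two exponents a general law?

Parts of the second question have been answered. In any Banach space, $m$-term bounds imply entropy bounds [22]. In the other direction, for $q=1$, the orthogonal greedy algorithm attains the entropy rate in Hilbert space [21, 9], and entropy bounds for the Chebyshev greedy algorithm in $L^p$ and Sobolev spaces are studied in [25]. In the uniform norm, sharp rates for particular dictionaries have been found by discrepancy methods [11, 17, 20].

This paper answers both questions with no assumption on the norm or the dictionary. Put

$$b_m=\max_{|J|=m}\ \min\{\|f_\theta\|:\operatorname{supp}\theta\subset J,\ \|\theta\|_1=1\},$$

with $b_m=0$ for $m>M$. Thus $b_m\le\varepsilon$ says that any $m$ elements of $F$ are linearly dependent up to $\varepsilon$. We prove that, for all $m\geq 1$,

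$$\sigma_m^*\ge 2^{-1/q}\,m^{1-1/q}\,b_{2m},\qquad \sigma^*_{5m}\le C_0\,m^{1-1/q}\,b_m,\qquad \sigma_m^*\le C_1\,e_m(\mathcal F_q),$$

where $C_0$ and $C_1$ are absolute constants. A well-conditioned sub-dictionary is therefore the only obstacle to shortening an expansion.

The paper has three sections. Section 1 contains the main step, a stable version of Carathéodory's theorem (Theorem 1). Section 2 derives the matching bounds for $\ell_q$-hulls (Theorem 2). Section 3 gives the comparison with metric entropy (Theorem 3) and an implication on numerical integration, and ends with a discussion of related methods.

## 1. Sparse approximation of convex hulls under an arbitrary norm

For $m\ge2$, define the affine counterpart of $b_m$ by

$$a_m=\max_{|J|=m}\ \min\Big\{\|f_\theta\|:\operatorname{supp}\theta\subset J,\ \|\theta\|_1=1,\ \sum_j\theta_j=0\Big\},$$

with $a_m=0$ for $m>M$. The inequality $a_m\le\varepsilon$ means that any $m$ elements of $F$ can be split into two groups whose convex hulls are at distance at most $2\varepsilon$. Throughout the paper, $C_0=4440$.

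**Theorem 1.** *Let $F$ be a finite dictionary in a normed space, and let $m\ge2$. For every probability vector $\mu\in\mathbb R^M$, there is a probability vector $\nu$ such that*

$$\operatorname{supp}\nu\subset\operatorname{supp}\mu,\qquad \|\nu\|_0<2m,\qquad \|f_\mu-f_\nu\|\le C_0\,a_m .$$

*Conversely, for each $m\ge1$ there is a probability vector $\mu$ such that $\|f_\mu-f_\nu\|\ge a_{2m}$ for every probability vector $\nu$ with $\operatorname{supp}\nu\subset\operatorname{supp}\mu$ and $\|\nu\|_0\le m$.*

**Remarks.** 1. The bound does not involve $M$, the geometry of $X$, or the norms of the $f_j$. Averaging independent draws from $\mu$ cannot give such a result. For $F=\{-R,R\}\subset\mathbb R$ we have $a_3=0$, while the average of $n$ uniform draws has an error of order $R/\sqrt n$.

2. The factor 2 in the number of terms is not essential. The proof shows that for any $n\ge m-1$, one can have $\|\nu\|_0\le n$ with

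$$\|f_\mu-f_\nu\|\le\big(C_0+2\cdot 9^{m/(n-m+2)}\big)a_m. \tag{1}$$

Hence $(1+\delta)m$ terms suffice, with a constant depending only on $\delta$. The case $a_m=0$, $n=m-1$ is Carathéodory's theorem.

The proof uses four lemmas. The first is a volume form of the Sauer–Shelah lemma; see [19] for closely related estimates.

**Lemma 1.** *Let $k,m\ge0$ be integers, let $0<h\le1$, and let $Z\subset[0,1]^k$ be compact and convex. Suppose that no projection of $Z$ onto $m$ of the coordinates contains a translate of $[0,h]^m$. (For $m=0$, this means that $Z$ is empty.) Then*

$$\operatorname{vol}_k(Z)\le V(k,m):=\sum_{i<m}\binom ki h^{k-i}.$$

**Proof.** If $m=0$, both sides vanish. If $m>k$, then $V(k,m)=(1+h)^k\ge1$. These cases cover $k=0$, so we may use induction on $k$ and assume $1\le m\le k$.

Let $Z'$ be the projection of $Z$ onto the first $k-1$ coordinates. It satisfies the hypothesis with parameters $(k-1,m)$. For $c\in[0,1]$, put

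$$Z_c=\{y:(y,c)\in Z\text{ and }(y,c+h)\in Z\}.$$

If the projection of $Z_c$ onto a set $J$ of $m-1$ coordinates contained a translate $Q$ of $[0,h]^{m-1}$, then by convexity the projection of $Z$ onto $J\cup\{k\}$ would contain $Q\times[c,c+h]$. So $Z_c$ satisfies the hypothesis with parameters $(k-1,m-1)$.

The fiber of $Z$ over $y\in Z'$ is an interval, and its length is at most $h$ plus the measure of $\{c:y\in Z_c\}$. By Fubini's theorem and Pascal's rule,

$$\operatorname{vol}_k(Z)\le h\operatorname{vol}_{k-1}(Z')+\int_0^1\operatorname{vol}_{k-1}(Z_c)\,dc\le hV(k-1,m)+V(k-1,m-1)=V(k,m).\qquad\square$$

For the rest of this section we replace $X$ by the span of $F$, so that the unit ball of $X^*$ is compact. Let $U$ be the set of functions on $\{1,\dots,M\}$ of the form

$$u(j)=\varphi(f_j)+c,\qquad \varphi\in X^*,\quad\|\varphi\|\le1,\quad c\in\mathbb R .$$

The set $U$ is convex and symmetric. It is the sum of a compact set and a line, so it is closed, as are its coordinate projections. The next lemma says that $U$ cannot interpolate many random values.

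**Lemma 2.** *Let $k\ge m\ge2$, $0<h\le1$ and $\tau>2a_m/h$. Let $j_1,\dots,j_N$ be indices, possibly repeated, and let $s_1,\dots,s_N$ be independent and uniform on $[0,1]$. The probability that some $u\in U$ satisfies $u(j_i)=\tau s_i$ for at least $k$ values of $i$ is at most*

$$p(N,k,h):=\binom Nk2^kh^{k-m+1}.$$

**Proof.** For any $m$ indices $l_1,\dots,l_m$, there is $r\in\mathbb R^m$ with $\|r\|_1=1$ and

$$\Big|\sum_i r_iu(l_i)\Big|\le a_m\quad\text{for all }u\in U .$$

For distinct indices this follows from the definition of $a_m$. If two indices coincide, give them the coefficients $1/2$ and $-1/2$. On a translate of $[0,\tau h]^m$, the functional $\langle r,\cdot\rangle$ varies by $\tau h>2a_m$. Hence $\{(u(l_i))_{i\le m}:u\in U\}$ contains no such cube.

It follows that, for each $I\subset\{1,\dots,N\}$ of size $k$, Lemma 1 applies to

$$Z_I=\{z\in[0,1]^I:\text{ some }u\in U\text{ has }u(j_i)=\tau z_i\text{ for all }i\in I\}.$$

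It gives $\operatorname{vol}_k(Z_I)\le2^kh^{k-m+1}$. Summing over $I$ proves the lemma. $\square$

We shall mostly take $k=2m$ and $h=1/740$, so that the condition on $\tau$ is $\tau>1480\,a_m$. Since $100\mathrm e^2<740$,

$$p(N,2m,1/740)\le(100\mathrm e^2)^m\,740^{-m-1}\le\frac1{740}\qquad\text{for }N\le10m. \tag{2}$$

The third lemma shortens a combination that is already fairly short. It uses a random linear objective, as in the partial coloring method of Eldan and Singh [5] (see also [18]). The resulting program resembles the randomized Lasso of [12].

**Lemma 3.** *Let $k,h,\tau$ be as in Lemma 2. Let $\mu$ be a probability vector with $\|\mu\|_0=N$, and suppose $p(N,k,h)<1$. Then there is a probability vector $\nu$ with $\operatorname{supp}\nu\subset\operatorname{supp}\mu$, $\|\nu\|_0<k$ and $\|f_\mu-f_\nu\|\le\tau$.*

**Proof.** Let $j_1,\dots,j_N$ be the support of $\mu$, and fix $s_1,\dots,s_N\in[0,1]$ outside the event in Lemma 2. For probability vectors $\nu$ on this support and for $\|\varphi\|\le1$, set

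$$L(\nu,\varphi)=\varphi(f_\mu-f_\nu)+\tau\sum_is_i\nu_{j_i}.$$

By the minimax theorem, $L$ has a saddle point $(\nu,\varphi)$. Since $\nu$ minimizes $L(\cdot,\varphi)$, the numbers $\tau s_i-\varphi(f_{j_i})$ take a common value $c$ on the support of $\nu$. Thus $u(j)=\varphi(f_j)+c$ satisfies $u(j_i)=\tau s_i$ there, and $\|\nu\|_0<k$. Moreover,

$$\|f_\mu-f_\nu\|\le\max_{\|\psi\|\le1} L(\nu,\psi)\le\max_{\|\psi\|\le1} L(\mu,\psi)\le\tau .\qquad\square$$

Halving the support repeatedly by Lemma 3 would accumulate about $\log(M/m)$ errors of size $\tau$. To avoid this, we move half of the mass onto $O(m)$ elements in a single step. The proof counts active constraints by leaving one out, as in the sampling lemma of [2, 8].

**Lemma 4.** *Let $\tau>1480\,a_m$, and let $\mu$ be a probability vector with all entries positive. Then there are probability vectors $\nu$ and $\mu'$ with $\|\nu\|_0<8m$ and*

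$$\big\|f_\mu-\tfrac12f_\nu-\tfrac12f_{\mu'}\big\|\le\tau/2 .$$

**Proof.** Let $N=8m$ and $[N]=\{1,\dots,N\}$. Draw $j_1,\dots,j_N$ from $\mu$ and $s_1,\dots,s_N$ uniformly from $[0,1]$, all independently. For $A\subset[N]$, put

$$P_A=\{u\in U:\ u\ge0,\ \ u(j_i)\ge\tau s_i\text{ for all }i\in A\}.$$

This set is closed and convex, and it contains the constant function $\tau$. Because $\mu$ is positive, $\langle\mu,u\rangle=\sum_j\mu_ju(j)$ attains its minimum on $P_A$. Let $u_A$ be the unique minimizer of least Euclidean norm. Its graph is a Borel set, so it is a measurable function of the sample.

We claim that

$$u_{[N]}(j_i)>\tau s_i\quad\Longrightarrow\quad u_{[N]\setminus\{i\}}=u_{[N]}. \tag{3}$$

Write $u=u_{[N]}$ and $v=u_{[N]\setminus\{i\}}$, and suppose $v\ne u$. Since $u\in P_{[N]\setminus\{i\}}$, either $v$ has a smaller mean than $u$ under $\mu$, or it has the same mean and a smaller Euclidean norm. The same is then true of $u+\delta(v-u)$ for $0<\delta\le 1$. For small $\delta$ this function lies in $P_{[N]}$, because the $i$th constraint is strict at $u$. This contradicts the choice of $u$ and proves (3).

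Let $T$ be the number of $i$ with $u_{[N]}(j_i)=\tau s_i$. Lemma 2, applied conditionally on $j_1,\dots,j_N$, and (2) give $\mathbb ET\le2m+N/740$. By (3) and the exchangeability of the pairs $(j_i,s_i)$,

$$\mathbb P\big(u_{[N-1]}(j_N)<\tau s_N\big)\le\frac{\mathbb ET}N\le\frac14+\frac1{740}<\frac13 .$$

The function $u_{[N-1]}$ is nonnegative and independent of $(j_N,s_N)$. Therefore

$$\frac23<\mathbb P\big(u_{[N-1]}(j_N)\ge\tau s_N\big)\le\frac{\mathbb E\langle\mu,u_{[N-1]}\rangle}{\tau}. \tag{4}$$

Fix a realization with $\langle\mu,u_{[N-1]}\rangle\ge\tau/2$, and let $S=\{j_1,\dots,j_{N-1}\}$. Then

$$\langle\mu,u\rangle\ge\tfrac12\min_{j\in S}u(j)-\tfrac\tau2\qquad\text{for all nonnegative }u\in U. \tag{5}$$

Indeed, put $\lambda=\min_Su$. If $\lambda\le\tau$, the right side is not positive. If $\lambda>\tau$, then $(\tau/\lambda)u\in P_{[N-1]}$. Its mean is therefore at least $\tau/2$, which gives $\langle\mu,u\rangle\ge\lambda/2$.

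Now let $K=\frac12\operatorname{conv}\{f_j:j\in S\}+\frac12\operatorname{conv}F$. For $\|\varphi\|\le1$, the function $u(j)=\max_l\varphi(f_l)-\varphi(f_j)$ is a nonnegative member of $U$. By (5),

$$\varphi(f_\mu)-\max_K\varphi=\tfrac12\min_Su-\langle\mu,u\rangle\le\tau/2 .$$

Since $K$ is compact and convex, the supremum of the left side over $\|\varphi\|\le1$ is the distance from $f_\mu$ to $K$. The lemma follows. $\square$

**Proof of Theorem 1.** Passing to a sub-dictionary does not increase $a_m$, so we first discard the elements outside the support of the given probability vector. Let $\mathcal A$ be the compact set of convex combinations of fewer than $2m$ elements of $F$, and let

$$E=\max_{f\in\operatorname{conv}F}\operatorname{dist}(f,\mathcal A)<\infty .$$

Fix $\tau>1480\,a_m$. Let $\mu$ be any probability vector with positive entries, and take $\nu,\mu'$ from Lemma 4. Choose a probability vector $\nu'$ with $\|\nu'\|_0<2m$ and $\|f_{\mu'}-f_{\nu'}\|\le E$. The vector $(\nu+\nu')/2$ has fewer than $10m$ nonzero entries. By Lemma 3 and (2), the point $(f_\nu+f_{\nu'})/2$ is within $\tau$ of $\mathcal A$. Consequently,

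$$\operatorname{dist}(f_\mu,\mathcal A)\le\frac\tau2+\frac E2+\tau .$$

Such points $f_\mu$ are dense in $\operatorname{conv}F$. Hence $E\le E/2+3\tau/2$, that is, $E\le3\tau$. Letting $\tau$ decrease to $1480\,a_m$ proves the upper bound.

To obtain (1), apply Lemma 3 once more to the resulting vector, with $N<2m$, $k=n+1$ and $h=9^{-m/(n-m+2)}$. This is allowed because $p(N,k,h)\le3^N9^{-m}<1$. Then let $\tau$ decrease to $2a_m/h$ and use compactness.

For the converse we may assume $2m\le M$. Let $\mu$ be uniform on a set of size $2m$ attaining $a_{2m}$. For any $\nu$ as in the statement, $\mu-\nu$ has sum zero, and its positive part has mass at least $1/2$. Thus $\|\mu-\nu\|_1\ge1$ and $\|f_\mu-f_\nu\|\ge a_{2m}$. $\square$

## 2. Sparse linear approximation bounds for a given dictionary

We now pass to signed coefficients and to all $0<q\le1$. Write

$$\rho_m=m^{1-1/q}\,b_m .$$

**Theorem 2.** *Let $F$ be a dictionary of $M$ elements in a normed space, let $0<q\le1$, and let $m\ge1$. For every $\theta$ with $\|\theta\|_q\le1$, there is $\theta'$ with $\|\theta'\|_0\le5m$, $\operatorname{supp}\theta'\subset\operatorname{supp}\theta$, $\theta_j\theta_j'\ge0$ for all $j$, $\|\theta'\|_1=\|\theta\|_1$, and*

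$$\|f_\theta-f_{\theta'}\|\le C_0\,\rho_m .$$

*In particular, $\sigma_{5m}\le\sigma_{5m}^*\le C_0\rho_m$. In the other direction,*

$$\sigma_m^*\ge\tfrac12\rho_{2m}, \tag{6}$$

*and, if $m\le M$,*

$$\sigma_m\ge\tfrac1{16}\rho_n\qquad\text{for every integer } n>m\log_4(96M/m). \tag{7}$$

**Remarks.** 1. In $L^p$, $1\le p<\infty$, a random choice of signs gives $b_m\le T_p\,m^{1/r-1}\max_j\|f_j\|_p$, where $r=\min(p,2)$ and $T_p$ is the type constant. This recovers the rate in [7, Theorem 2]. As in that theorem, the triangle inequality extends the bound to targets outside the hull.

2. The theorem also gives the worst-case rate in every normed space. Let $D_m(X)$ be the infimum of the distortions of linear embeddings of $\ell_1^m$ into $X$. The supremum of $b_m$ over dictionaries in the unit ball of $X$ is $1/D_m(X)$. Thus a bound $\sigma_m=O(m^{-\alpha})$ holds uniformly over these dictionaries if and only if $D_m(X)\ge c\,m^{\alpha+1-1/q}$ for some $c>0$ and all $m$.

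3. The logarithm in (7) cannot be dropped. Take $q=1$, and let $F$ consist of the unit vectors of $\ell_1^n$ together with a $1/20$-net of its unit ball. Then $\log M=O(n)$, $b_n=1$ and $\sigma_1\le1/20$.

**Proof.** We first note that

$$a_{2m}\le b_m. \tag{8}$$

Split any $2m$ elements into two groups of size $m$. The groups carry vectors $r,r'$ of unit $\ell_1$-norm with $\|f_r\|,\|f_{r'}\|\le b_m$. Choose $\beta,\beta'$ with $|\beta|+|\beta'|=1$ so that $\beta r+\beta'r'$ has sum zero. This vector has unit $\ell_1$-norm, and (8) follows.

Next we separate the large and small coefficients, as in [7]. Keep the $m$ coefficients of $\theta$ that are largest in absolute value. Each remaining one is at most $m^{-1/q}$ in absolute value, so their total $\ell_1$-mass $D$ satisfies

$$D\le m^{-(1-q)/q}\sum_j|\theta_j|^q\le m^{1-1/q}.$$

If $D=0$, take $\theta'=\theta$. Otherwise the remaining part of $f_\theta$ is $D$ times a convex combination of the elements $\operatorname{sign}(\theta_j)f_j$. Changes of sign do not affect $b_m$. By (8) and Theorem 1, this convex combination is within $C_0b_m$ of a convex combination of fewer than $4m$ of its terms. Multiplying by $D$ and restoring the $m$ large terms gives $\theta'$.

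For (6), assume $2m\le M$, and let $\theta$ equal $(2m)^{-1/q}$ on a set attaining $b_{2m}$ and zero elsewhere. Any $\theta'$ supported on $m$ of these indices has $\|\theta-\theta'\|_1\ge m(2m)^{-1/q}$. Hence $\|f_\theta-f_{\theta'}\|\ge\rho_{2m}/2$.

For (7), assume $b_n>0$. Let $J$ attain $b_n$, let $F_J=\{f_j:j\in J\}$, and let $B$ be the ball of radius $\rho_n$ in the $n$-dimensional span of $F_J$. If $\theta$ is supported on $J$ and $\|f_\theta\|\le\rho_n$, then $\|\theta\|_q\le n^{1/q-1}\|\theta\|_1\le1$. Thus

$$B\subset\mathcal F_q(F_J). \tag{9}$$

If $L$ balls of radius $\eta$ in $X$ cover $B$, then so do at most $L$ balls of radius $2\eta$ centered in $B$. Comparing volumes gives

$$L\ge(\rho_n/2\eta)^n. \tag{10}$$

Suppose now that $\sigma_m<\delta:=\rho_n/16$. Then each point of $B$ is within $\delta$ of a point of norm at most $17\delta$ in one of $\binom Mm$ subspaces of dimension at most $m$. In each subspace, the ball of radius $17\delta$ can be covered by $35^m$ balls of radius $\delta$. Applying (10) with $\eta=2\delta$, we get

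$$4^n\le35^m\binom Mm\le(96M/m)^m,$$

contrary to the assumption on $n$. $\square$

In a Hilbert space, the answer can be expressed through eigenvalues. Let $\lambda_m$ be the largest value, over $|J|=m$, of the minimum eigenvalue of $(\langle f_i,f_j\rangle)_{i,j\in J}$, with $\lambda_m=0$ for $m>M$.

**Corollary 1.** *If $X$ is a Hilbert space, then*

$$\sigma_m^*\ge\tfrac12(2m)^{1/2-1/q}\sqrt{\lambda_{2m}},\qquad \sigma_{10m}^*\le C_0(2m)^{1/2-1/q}\sqrt{\pi\lambda_m}.$$

The greedy result in [7, Theorem 3] attains the rate $m^{1/2-1/q}$ under a lower bound on the minimum eigenvalue. The corollary shows that, for a bounded dictionary, this rate for $\sigma_m^*$ can be improved exactly when the eigenvalue condition fails on all large sub-dictionaries.

**Proof.** The Cauchy–Schwarz inequality gives $b_{2m}\ge\sqrt{\lambda_{2m}/2m}$, so the first bound follows from (6).

For the second, suppose $b_{2m}>0$ is attained on $J$. Let $(g_j)_{j\in J}$ be the basis dual to $(f_j)_{j\in J}$ in their span. Then $\|\sum_jx_jg_j\|\le\|x\|_\infty/b_{2m}$ for all $x$. The little Grothendieck theorem (see [16]) provides a probability vector $w$ on $J$ such that

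$$\Big\|\sum_jx_jg_j\Big\|^2\le\frac{\pi}{2b_{2m}^2}\sum_jw_jx_j^2\quad\text{for all }x .$$

Choose $m$ indices with $w_j\le1/m$. For $\theta$ supported on them,

$$\|\theta\|_2^2=\Big\langle f_\theta,\sum_j\theta_jg_j\Big\rangle\le\sqrt{\frac{\pi}{2m}}\,\frac{\|f_\theta\|\,\|\theta\|_2}{b_{2m}} .$$

Hence $b_{2m}\le\sqrt{\pi\lambda_m/2m}$, and Theorem 2 applies. $\square$

## 3. A comparison with metric entropy

The number $e_m(\mathcal F_q)$ is the best accuracy available to any encoding of the hull by $m$ bits. We show that keeping $m$ terms of the expansion, with new coefficients, is always as accurate up to an absolute constant.

### 3.1. Entropy numbers bound the approximation error

**Theorem 3.** *For every finite dictionary $F$ in every normed space, every $0<q\le1$ and every $m\ge1$,*

$$\sigma_m\le\sigma_m^*\le C_1\max_{|J|\le m}e_m\big(\mathcal F_q(F_J)\big)\le C_1\,e_m(\mathcal F_q),\qquad C_1=2^{10}C_0 . \tag{11}$$

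*Furthermore, let $\mathcal D\subset X$ be bounded, possibly infinite, and let $\alpha>0$. The following statements are equivalent, each being understood to hold for all finite $F\subset\mathcal D$, with $M=|F|$ and a constant $C$ independent of $F$:*

(a) $\sigma_m\le Cm^{-\alpha}$ *for all $m\ge1$;*

(b) $e_n(\mathcal F_q)\le C\big(n^{-1}\log(2M/n)\big)^{\alpha}$ *for $1\le n\le M$;*

(c) $e_M(\mathcal F_q)\le CM^{-\alpha}$;

(d) $b_m\le Cm^{1/q-1-\alpha}$ *for all $m\ge1$.*

**Remarks.** 1. Statements (b) and (a) have the form of Theorems 1 and 2 of [7]. Those two bounds are thus equivalent for every family of functions, every norm and every exponent.

2. A similar comparison holds with continuous methods of approximation in the sense of [4]. Suppose that a method encodes $\mathcal F_q$ continuously by $m-1$ real parameters. By (9) and the Borsuk–Ulam theorem, it gives the same parameters to two antipodal points of norm $\rho_m$. Its worst error is therefore at least $\rho_m\ge\sigma_{5m}^*/C_0$.

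**Proof.** By (9) and (10), if $J$ attains $b_n$, then

$$\rho_n\le2^{1+m/n}\,e_m\big(\mathcal F_q(F_J)\big). \tag{12}$$

For $m\ge5$, take $n=\lfloor m/5\rfloor$. Then $m\le9n$, and $\sigma_m^*\le C_0\rho_n$ by Theorem 2. For $m<5$, take $n=1$ and use $\sigma_m^*\le\max_j\|f_j\|=\rho_1$. In both cases, either $\rho_n=0$ or (12) applies, and (11) follows.

The implication from (a) to (b) follows, after scaling, from a theorem of Temlyakov [22, Theorem 3.1]. Let $K$ be a compact subset of the unit ball whose $m$-term error, with respect to a dictionary of $M$ elements, is at most $m^{-\alpha}$ for $1\le m\le M$. The theorem states that $e_n(K)\le C(\alpha)(n^{-1}\log(2M/n))^\alpha$ for $1\le n\le M$.

Statement (c) is the case $n=M$ of (b). Applying (c) to $F_J$ and using (12) with $n=m$ gives (d). Finally, (d) implies (a) by Theorem 2, the values $m<5$ being covered by the boundedness of $\mathcal D$. $\square$

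### 3.2. An implication on numerical integration

Let $\mathcal G$ be a convex, symmetric and pointwise bounded class of real functions on a set $\Omega$. Define

$$\kappa_m(\mathcal G)=\sup_\mu\ \inf_\nu\ \sup_{g\in\mathcal G}\Big|\int g\,d\mu-\int g\,d\nu\Big| .$$

Here $\mu$ ranges over the finitely supported probability measures on $\Omega$, and $\nu$ over the probability measures carried by at most $m$ points of the support of $\mu$. Thus $\kappa_m$ is the worst-case error in replacing a data set by its best weighted subsample of size $m$.

Let $\gamma_m(\mathcal G)$ be the supremum of the $\beta\ge 0$ such that the restrictions of $\mathcal G$ to some $m$ distinct points contain $[-\beta,\beta]^m$, with $\gamma_m=0$ if $m>|\Omega|$. For a convex symmetric class, this is the inverse function of the fat-shattering dimension (see [1, 13]).

**Corollary 2.** *For all $m\ge1$,*

$$\gamma_{2m}(\mathcal G)\le\kappa_m(\mathcal G),\qquad\kappa_{4m}(\mathcal G)\le C_0\,\gamma_m(\mathcal G).$$

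*Moreover, there is an absolute constant $C_2$ such that for $m\ge4$,*

$$\kappa_m(\mathcal G)\le C_2\sup_Q e_m\big(\mathcal G,L^1(Q)\big)\le C_2\,e_m\big(\mathcal G,\|\cdot\|_\infty\big),$$

*where $Q$ ranges over the uniform distributions on finite subsets of $\Omega$.*

Novak [14] bounded optimal quadrature errors by Kolmogorov widths in the uniform norm. The corollary gives a bound by entropy numbers instead, with nonnegative weights that sum to one.

**Proof.** Given distinct $x_1,\dots,x_M\in\Omega$, equip $\mathbb R^M$ with the seminorm $\sup_{g\in\mathcal G}|\sum_j\theta_jg(x_j)|$. Let $X$ be the quotient by its null space, and let $f_j$ be the image of the $j$th unit vector.

By the bipolar theorem, $\|f_\theta\|\ge\beta\|\theta\|_1$ holds for all $\theta$ supported on $J$ if and only if the closure of the restriction of $\mathcal G$ to $\{x_j:j\in J\}$ contains $[-\beta,\beta]^J$. A convex set in $\mathbb R^J$ contains the interior of its closure. Hence $\gamma_m$ is the supremum of $b_m$ over all choices of the points. The first two inequalities now follow from Theorem 1 and $b_{2m}\le a_{2m}\le b_m$.

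If $Q$ is uniform on $n$ points, a ball of radius $\eta$ in $L^1(Q)$ has volume $(2n\eta)^n/n!\le(2\mathrm e\eta)^n$. Comparing with the volume of a cube gives

$$\gamma_n(\mathcal G)\le\mathrm e\,2^{m/n}\sup_Qe_m\big(\mathcal G,L^1(Q)\big). \tag{13}$$

Take $n=\lfloor m/4\rfloor$, so that $m\le7n$, to finish the proof. $\square$

**Remark.** Inequality (13) turns mean-square entropy estimates into uniform approximation rates. Let $|K(x,y)|\le1$. Suppose that for every finitely supported probability measure $Q$ and every $0<\eta<1$, the functions $K(x,\cdot)$ can be covered by $A\eta^{-d}$ balls of radius $\eta$ in $L^2(Q)$. By [23, Theorem 2.6.9], their symmetric convex hull $\mathcal G$ satisfies $e_m(\mathcal G,L^2(Q))\le C(A,d)\,m^{-1/2-1/d}$. Any dictionary of functions $K(\cdot,y_j)$, taken in the uniform norm, has $b_m\le\gamma_m(\mathcal G)$. Theorem 2 then gives

$$\sigma_m^*\le C(A,d,q)\,m^{1/2-1/q-1/d},$$

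with no logarithmic factor. For indicator kernels and $q=1$, this is the rate that follows from Matoušek's discrepancy bound [11].

We end by comparing Theorem 1 with the two closest lines of work. The first extracts $\ell_1$-subsystems from bounded vectors whose random sums are large, beginning with Elton's theorem [6] and continuing in [13, 19]. Combined with independent sampling, it gives error $O(\varepsilon)$ with about $m(R/\varepsilon)^2$ terms, up to logarithms, when $b_m\le\varepsilon\le R=\max_j\|f_j\|$. Theorem 1 removes the dependence on $R/\varepsilon$ entirely. This is what makes the upper and lower bounds meet.

The second line is discrepancy theory. Dadush, Nikolov, Talwar and Tomczak-Jaegermann [3] characterize vector balancing in an arbitrary norm by volumes, up to a logarithmic factor, and repeated halving converts balancing bounds into approximate Carathéodory theorems [3, 17]. That route adds up errors over all scales between $m$ and $M$. It loses nothing when these errors decay geometrically, as they do for power rates. Theorem 1 needs information at the single index $m$ only, because Lemma 4 replaces the sum over scales by the inequality $E\le E/2+3\tau/2$.

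No attempt has been made to optimize $C_0$. We do not know whether an absolute constant is still possible in (1) at Carathéodory's exact number $n=m-1$.
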